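# Nonconvex Federated Optimization under Hessian Similarity and Gaussian Noise: Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

On nonconvex objectives, SCAFFOLD with client selection saves communication when clients are similar, but its stochastic error does not decrease with the number of clients. Variance-reduced methods do better. They assume smooth sampled losses, and they evaluate each sample at two points. We show that smoothness of the sampled losses alone gives no improvement.

We consider gradients with additive Gaussian noise of any fixed covariance of large effective rank. In this model we determine the minimax rate up to universal constants, over all randomized algorithms, even when function values are exact. The rate is attained by minibatch SGD or by corrected local steps on a single client. It also determines how many samples the control variates need.

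For one client, we show that finding an $\varepsilon$-stationary point requires $\Omega(LF_0\sigma^2/\varepsilon^4)$ queries. SGD is therefore optimal under Gaussian noise. This answers the question of Arjevani et al. (2023) of whether the $\varepsilon^{-3}$ complexity of variance reduction is attainable with one query per sample.

## 1 Introduction

Federated methods save communication by taking many local steps per round. SCAFFOLD (Karimireddy et al., 2020) corrects these steps with control variates, and the correction stays accurate for longer when the clients' Hessians are close.

Tovmasyan et al. (2026) made this precise for nonconvex objectives. In their method, all $N$ clients estimate controls and one selected client takes $K$ local steps. After $R$ rounds, the expected squared gradient norm is of order

$$
\Big(\frac LK+\delta\Big)\frac{F_0}{R}+\sigma\sqrt{\frac{LF_0}{KR}}. \tag{1}
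$$

Here $L$ is the smoothness, $\delta$ the Hessian similarity, $F_0$ the initial gap, and $\sigma^2$ the noise variance. They prove that (1) is tight for their method with constant stepsizes.

There are three reasons to hope for a better method. First, (1) does not improve with $N$, although averaging beats selection in their experiments on IID data. Second, their controls use $NK$ samples per round, against $K$ for the local steps. Third, CE-LSGD (Patel et al., 2022) has the smaller leading stochastic term $(\sigma LF_0/(NKR))^{2/3}$. It assumes that stochastic gradients are smooth in mean square, and it evaluates each sample at two points.

Known algorithm-independent lower bounds do not say whether the second evaluation is needed, even for one client. The $\varepsilon^{-4}$ lower bound of Arjevani et al. (2023) uses noise that changes abruptly with the query. For mean-squared smooth oracles they prove $\varepsilon^{-3}$, and they leave open which exponent is correct when each sample is queried once.

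We resolve these questions by proving lower bounds under noise that does not depend on the query at all.

### 1.1 Summary of contributions

- **Optimality of SGD under Gaussian noise.** Every randomized algorithm needs $\Omega(LF_0\sigma^2/\varepsilon^4)$ queries (Corollary 1). With two queries per sample, $\mathcal O((LF_0+\sigma^2)/\varepsilon^2)$ queries suffice for the same instances.

- **Limits of parallel local steps.** With any number of identical clients, an algorithm needs either $\Omega(LF_0/\varepsilon^2)$ rounds or $\Omega(\sigma^2/\varepsilon^2)$ queries by a single client in a round (Theorem 1).

- **Minimax rate under similarity.** We determine the optimal rate for every local budget $K$ and control budget $B\le K$, without logarithmic factors (Theorem 2). For $B=K$, no algorithm improves on both (1) and minibatch SGD. The leading stochastic term of (1) is preserved with a total of order $K\delta/L$ control samples per round from the other clients.

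**Table 1.** Lower bounds for smooth nonconvex stochastic optimization. The last column gives the resulting query complexity for one client.

| Result | Algorithms covered | Noise | Queries |
|---|---|---|---|
| Drori and Shamir (2020) | SGD | Gaussian | $\varepsilon^{-4}$ |
| Tovmasyan et al. (2026) | constant-stepsize SCAFFOLD | additive | $\varepsilon^{-4}$ |
| Arjevani et al. (2023) | all randomized | query-dependent, bounded variance | $\varepsilon^{-4}$ |
| Arjevani et al. (2023) | all randomized | query-dependent, mean-squared smooth | $\varepsilon^{-3}$ |
| **This work** | all randomized | additive Gaussian | $\varepsilon^{-4}$ |

### 1.2 Related work

**Variance reduction.** SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) reach order $\varepsilon^{-3}$ by evaluating a sample at two points. BVR-L-SGD (Murata and Suzuki, 2021) and CE-LSGD combine this idea with similarity. With one query per sample, Cutkosky and Mehta (2020) reach $\varepsilon^{-7/2}$ when the Hessian is Lipschitz.

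**Intermittent communication.** For convex objectives and bounded variance, Woodworth et al. (2021) show that minibatching or a single machine is optimal up to logarithmic factors. They ask whether smooth sampled losses change this conclusion. Dahan et al. (2026) obtain better convex rates by reusing samples. Novoselov et al. (2026) ask whether fresh samples are weaker than reused ones in convex interpolation problems. We answer the nonconvex counterparts of these questions. The nonconvex lower bound of Patel et al. (2022) covers zero-respecting algorithms with two-point access.

**Auxiliary objectives.** Woodworth et al. (2023) and Chayti and Karimireddy (2024) obtain upper bounds in which similarity replaces smoothness in a noise term. Our upper bound for small control batches is of this kind. Its proof adapts the descent calculation of Tovmasyan et al. (2026).

**Lower-bound techniques.** Chains with hidden random directions, and their rescaling, follow Carmon et al. (2020). Smooth indicators of progress along a chain appear in Arjevani et al. (2023). Giving alternate links to different clients follows Arjevani and Shamir (2015) and Patel et al. (2022). Reductions from optimization to estimation go back to Nemirovski and Yudin (1983). Our new ingredient is a chain in which every link requires solving a fresh estimation problem in the same noisy subspace.

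## 2 Preliminaries

The objective is $f=\frac1N\sum_{i=1}^Nf_i$ on $\mathbb R^d$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

**Assumption 1 (Local smoothness and initial gap).** Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le F_0$, where $L,F_0>0$.

**Assumption 2 (Uniform Hessian similarity).** Every $f_i-f$ is $\delta$-smooth, where $0\le\delta\le2L$.

**Assumption 3 (Gaussian oracle).** A query by client $i$ at $z$ returns $f_i(z)$ and $\nabla f_i(z)+\xi$. The noise $\xi\sim\mathcal N(0,\Sigma)$ is drawn independently for each query.

The covariance $\Sigma\ne0$ is fixed before the instance is chosen. Its total variance and effective rank are

$$
\sigma^2=\operatorname{tr}\Sigma,\qquad \mathsf r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|\le d.
$$

Isotropic noise has $\mathsf r(\Sigma)=d$. The stochastic gradients come from the sampled losses $f_i(z)+\langle\xi,z\rangle$. These losses are $L$-smooth and differ from one another only by linear functions.

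**Algorithms.** An algorithm runs for $R$ rounds. In each round, client 1 makes at most $K$ sequential queries, and every other client makes at most $B$, where $1\le B\le K$.

A query may be any measurable function of a shared random seed, all replies from earlier rounds, and the client's own earlier replies in the current round. The output $\widehat z$ is any measurable function of the seed and all replies. The algorithm knows $L,\delta,F_0,\Sigma$. We study

$$
\mathcal E_*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\widehat z)\|^2 .
$$

### 2.1 Client selection with pooled controls

Our upper bound uses SCAFFOLD with one selected client. To allow small control batches, it pools control samples over several rounds.

**Algorithm 1.** The parameters are a stepsize $\eta$ and integers $P,b\ge1$ with $2Pb\le R$. Set $J=bK$ and $w=0$. Repeat for $P$ epochs:

1. For $b$ rounds, every client spends its whole budget at $w$. Let $c_i$ be the average gradient received by client $i$, and let $\bar c=\frac1N\sum_ic_i$.
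2. During the next $b$ rounds, client 1 starts from $z_0=w$ and takes the steps
$$z_{k+1}=z_k-\eta\big(\nabla f_1(z_k)+\xi_k-c_1+\bar c\big),\qquad 0\le k<J.$$
3. Set $w=z_J$.

Return a uniformly random one of the $PJ$ points queried in step 2.

## 3 Theoretical results

### 3.1 Identical clients

**Theorem 1 (Lower bound under Gaussian noise).** There are universal constants $0<c\le1\le C$ with the following property. Let $N,K,R\ge1$, $B=K$, and $\varepsilon>0$. Suppose that

$$
K\le1+\frac{c\,\sigma^2}{\varepsilon^2},\qquad R\le\frac{c\,LF_0}{\varepsilon^2},\qquad \mathsf r(\Sigma)\ge C\big(K+R\log(2NKR)\big). \tag{2}
$$

Then for every algorithm there is an instance with $f_1=\dots=f_N$, satisfying Assumptions 1–3, on which

$$
\mathbb P\big(\|\nabla f(\widehat z)\|\ge2\varepsilon\big)\ge\tfrac12 .
$$

One may also require the $q$-th derivative of $f$ to be $L_q$-Lipschitz for $q=1,\dots,p$, where $L_1=L$. In that case $L$ in (2) is replaced by $\min_{q\le p}L_q^{1/q}\varepsilon^{1-1/q}$, and $c$ depends on $p$.

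When $N=1$, rounds impose no restriction. Taking $K$ and $R$ as large as the first two conditions in (2) allow gives the following bound.

**Corollary 1 (SGD is optimal).** Let $N=1$, $\varepsilon^2\le cLF_0$, and $Z=2+(LF_0+\sigma^2)/\varepsilon^2$. Suppose that $\mathsf r(\Sigma)\ge5CZ\log Z$. Every algorithm that guarantees $\mathbb E\|\nabla f(\widehat z)\|<\varepsilon$ needs

$$
\Omega\Big(\frac{LF_0}{\varepsilon^2}+\frac{LF_0\sigma^2}{\varepsilon^4}\Big)
$$

queries.

SGD attains this bound (Ghadimi and Lan, 2013). Our oracle is mean-squared smooth with constant $L$, so Corollary 1 settles the one-query question of Arjevani et al. (2023).

Two queries with the same $\xi$ would give exact gradient differences. One could then estimate $\nabla f(0)$ once and run gradient descent, using $\mathcal O(Z)$ queries in total.

For an $L_2$-Lipschitz Hessian and small $\varepsilon$, Theorem 1 gives $\Omega(\sqrt{L_2}F_0\sigma^2\varepsilon^{-7/2})$ queries. This matches the rate of Cutkosky and Mehta (2020).

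**Proof overview.** The usual hard instance is a chain of $M\asymp LF_0/\varepsilon^2$ links, and its oracle concentrates all the noise on the current link. A fixed covariance cannot follow the algorithm in this way.

We therefore keep the noise fixed and move the signal. All links share one variable $y$, which carries most of the noise. While link $j$ is the first unfinished link, the objective pulls $y$ toward a hidden vector $v_j$. The direction that finishes the link appears only when $y$ is close to $v_j$. Finishing the link replaces $v_j$ by an independent vector $v_{j+1}$.

The pull has size $\mathcal O(\varepsilon)$ everywhere, so distant queries cannot amplify it. Locating each $v_j$ then costs order $\sigma^2/\varepsilon^2$ samples. Appendix A builds a smooth function that behaves in this way and has no early stationary point.

### 3.2 Similar clients

**Proposition 1 (Fixed stepsize).** Suppose Assumptions 1–3 hold, $\eta L\le1/2$, and $\eta J\delta\le1/3$. Then Algorithm 1 satisfies

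$$
\mathbb E\|\nabla f(\widehat z)\|^2\le\frac{2F_0}{\eta PJ}+L\eta\sigma^2+\frac{3\sigma^2}{b}\Big(\frac1K+\frac1{NB}\Big).
$$

After tuning, minibatch SGD and Algorithm 1 give the rates

$$
\mathcal T_{\rm mb}=\frac{LF_0}{R}+\sigma\sqrt{\frac{LF_0}{NBR}},
$$

$$
\mathcal T_{\rm sel}=\Big(\frac LK+\delta\Big)\frac{F_0}{R}+\sigma\sqrt{\frac{LF_0}{KR}}+\sigma\sqrt{\frac{\delta F_0}{NBR}}+\frac{\sigma^2}{NBR},
$$

whenever these are below the initial scale $LF_0$.

**Theorem 2 (Minimax rate).** Let $N,R\ge2$ and $1\le B\le K$. Suppose that $\mathsf r(\Sigma)\ge C'NKR\log(2NKR)$ for a sufficiently large universal constant $C'$. Under Assumptions 1–3,

$$
\mathcal E_*\asymp\min\{LF_0,\ \mathcal T_{\rm mb},\ \mathcal T_{\rm sel}\}.
$$

The upper bound uses only unbiasedness and the variance bound. Gaussian noise of large effective rank is thus as hard, up to constants, as the worst noise of the same variance.

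**Averaging versus selection.** For $B=K$, deleting the last two terms of $\mathcal T_{\rm sel}$ changes the minimum by at most a constant factor. What remains is (1). The method of Tovmasyan et al. (2026) is therefore optimal among all algorithms whenever its guarantee beats both minibatch SGD and the initial point. No form of averaging has a better worst-case rate than all three, even for identical clients.

**Control batches.** The terms of order $R^{-1/2}$ in Theorem 2 combine to

$$
\sigma\sqrt{\frac{F_0}{R}\Big(\frac{L}{K+NB}+\frac{\delta}{NB}\Big)}.
$$

Any client's samples reduce the smoothness part. Only the similarity part needs samples from the other clients. Hence $NB\gtrsim K\delta/L$ is necessary and sufficient to keep this term at the level of (1). For comparison, the bound of Tovmasyan et al. (2026) for $B\le K$ has the term $\sigma\sqrt{LF_0/(BR)}$.

**Scope of optimality.** These are worst-case results in high dimension, with each sample queried once. The dimension in Corollary 1 has the optimal dependence on $\varepsilon$ up to a logarithm. Indeed, finite differences of exact values solve the problem in $\mathcal O(dLF_0/\varepsilon^2)$ queries.

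## 4 Conclusion

With one query per sample, additive Gaussian noise is as hard as arbitrary bounded-variance noise for smooth nonconvex optimization. This holds on one machine and under intermittent communication with similar clients. The worst-case gains of variance-reduced methods therefore require sample reuse. Explaining the observed advantage of averaging over both selection and minibatching will require structure beyond Assumptions 1–3, or noise of low effective rank.

# Appendix

## A Proof of Theorem 1

We first construct the hard function. We then show that its hidden vectors are hard to locate, and finally rescale it and bound the progress per round.

### A.1 The hard function

Fix two $C^\infty$ functions on $[0,\infty)$:

- $\vartheta$ is nondecreasing, equals $0$ on $[0,\frac14]$, and equals $\pi/2$ on $[\frac13,\infty)$.
- $\chi$ is nonincreasing, equals $1$ on $[0,\frac18]$, equals $0$ on $[\frac12,\infty)$, and satisfies $\chi'\le-1$ on $[\frac14,\frac13]$.

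Put $A=4+14\max\vartheta'$. In any Euclidean space, define

$$
\phi(w)=\cos^2\vartheta(\|w\|),\qquad\psi(w)=\chi(\|w\|),\qquad\rho_v(w)=\sqrt{3+\|w\|^2-2\langle v,w\rangle}.
$$

For $\|v\|^2\le2$ we have $\rho_v(w)^2=3-\|v\|^2+\|w-v\|^2\ge1$. Consequently,

$$
\nabla\rho_v(w)=\frac{w-v}{\rho_v(w)},\qquad\|\nabla\rho_v(w)\|\le1,\qquad\|\nabla\rho_v(w)\|\ge\tfrac17\ \text{ if }\|w-v\|\ge\tfrac14 . \tag{3}
$$

Since $\rho_0(w)\ge\|w\|$, we also have

$$
|\rho_v(w)-\rho_0(w)|=\frac{2|\langle v,w\rangle|}{\rho_v(w)+\rho_0(w)}\le2\|v\|. \tag{4}
$$

Write $z=(x_1,\dots,x_M,y)$, where each $x_j\in\mathbb R^m$. The *keys* are unit vectors $u_j\in\mathbb R^m$ and vectors $v_j$ in the space of $y$. We call the keys *admissible* if $\|v_j\|^2\le2$ for all $j$. Define

$$
\phi_j=\phi(x_j-u_j),\qquad\pi_j=\prod_{k<j}\phi_k,\qquad p_j=(1-\phi_j)\pi_j,
$$

$$
W_j=\rho_{v_j}(y)-\rho_0(y)+\phi(y-v_j)\big[\rho_{u_j}(x_j)-\rho_0(x_j)-2\big].
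$$

The $p_j$ are nonnegative and sum to at most one. They select the first block that is not close to its key. By (4), the bracket lies in $[-4,0]$ and $|W_j|\le7$.

For weights $a\in[0,3]^M$, set

$$
H_a(z)=\rho_0(y)+\sum_{j=1}^M\Big[\rho_0(x_j)-A\,\psi(x_j-u_j)+a_jp_jW_j\Big]. \tag{5}
$$

We write $H$ when all weights equal one. Other weights are needed only in Appendix C.

**Lemma 1 (Properties of the hard function).** For admissible keys, the following hold.

1. $H(0)-\inf H\le AM+14$.
2. For every $q\ge2$, $\|D^qH_a\|_{\rm op}\le\ell_q$ everywhere, where $\ell_q$ depends only on $q$.
3. If $\|x_M-u_M\|>\frac12$, then $\|\nabla H(z)\|\ge\frac17$.

*Proof.* **Initial gap.** The function $\rho_0$ is minimized at zero, $0\le\psi\le1$, and $|\sum_jp_jW_j|\le7$. This proves the first claim.

**Smoothness.** We differentiate along $z+th$, where $h=(h_1,\dots,h_M,h_y)$ is a unit vector. Below, $C_q$ denotes constants depending only on $q$.

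Each of $\vartheta(\|\cdot\|)$, $\phi$, $\psi$ and $\rho_v$ is a translate of a smooth radial function with bounded derivatives of every positive order. A line and the center of a radial function lie in a plane, so these bounds do not depend on the dimension. For $\rho_v$ they are uniform because $3-\|v\|^2\in[1,3]$.

Hence the terms of (5) without $p_j$ have $q$-th derivative at most $C_q(1+\sum_j\|h_j\|^q)\le2C_q$ for $q\ge2$. Also $|\partial_t^qW_j|\le C_q$ for all $q\ge0$. By the Leibniz rule, it remains to show that

$$
\sum_j|\partial_t^qp_j|\le C_q\qquad(q\ge1). \tag{6}
$$

Consider the entire map $\mathbf p:\mathbb C^M\to\mathbb C^M$ with coordinates $\mathbf p_j(\theta)=\sin^2\theta_j\prod_{k<j}\cos^2\theta_k$. We have $|\sin\theta_k|^2+|\cos\theta_k|^2=\cosh(2\operatorname{Im}\theta_k)\ge1$. Expand the product of these quantities and group its terms by their first sine factor. This gives

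$$
\|\mathbf p(\theta)\|_1\le\prod_k\cosh(2\operatorname{Im}\theta_k)\le\exp\big(2\|\operatorname{Im}\theta\|^2\big).
$$

Let $\theta$ be real and let $e_1,\dots,e_q$ be real unit vectors. Cauchy's estimate for $\lambda\mapsto\mathbf p(\theta+\sum_l\lambda_le_l)$ on the polydisc of radius $1/q$ gives

$$
\|D^q\mathbf p(\theta)[e_1,\dots,e_q]\|_1\le e^2q^q .
$$

Along our line, $(p_j)_j=\mathbf p(\theta(t))$ with $\theta_k(t)=\vartheta(\|x_k+th_k-u_k\|)$. For every $l\ge1$,

$$
\|\theta^{(l)}(t)\|\le C_l\Big(\sum_k\|h_k\|^{2l}\Big)^{1/2}\le C_l.
$$

The higher-order chain rule now yields (6). Polarization turns the directional bounds into the second claim.

**Gradient norm.** Suppose first that $\frac14\le\|x_k-u_k\|\le\frac13$ for some $k$. We have

$$
\nabla_{x_k}H=-A\nabla\psi(x_k-u_k)+\nabla\rho_0(x_k)+p_k\nabla_{x_k}W_k+\Big(\sum_j\frac{\partial p_j}{\partial\phi_k}W_j\Big)\nabla\phi(x_k-u_k).
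$$

The first term has norm at least $A$. The next two have norms at most $1$ and $2$. For the last term, $\|\nabla\phi\|\le\max\vartheta'$ and

$$
\sum_j\Big|\frac{\partial p_j}{\partial\phi_k}\Big|=\pi_k\Big(1+\sum_{j>k}(1-\phi_j)\prod_{k<l<j}\phi_l\Big)\le2.
$$

Thus $\|\nabla_{x_k}H\|\ge A-3-14\max\vartheta'=1$.

Otherwise, every $\phi_k$ is locally constant and equal to $0$ or $1$. Since $\phi_M=0$, there is a first index $j$ with $\|x_j-u_j\|>\frac13$. Near $z$ we have $p_j=1$, and all other $p_k$ vanish. There are two cases.

If $\|y-v_j\|\ge\frac14$, we use

$$
\nabla_yH=\nabla\rho_{v_j}(y)+\big[\rho_{u_j}(x_j)-\rho_0(x_j)-2\big]\nabla\phi(y-v_j).
$$

The bracket is nonpositive and $\phi$ is radially nonincreasing. Both terms are therefore nonnegative multiples of $y-v_j$, and (3) gives norm at least $\frac17$.

If $\|y-v_j\|<\frac14$, then $\phi(y-v_j)=1$, so

$$
\nabla_{x_j}H=\nabla\rho_{u_j}(x_j)-A\nabla\psi(x_j-u_j).
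$$

Both terms are nonnegative multiples of $x_j-u_j$, and (3) applies again. ∎

### A.2 Locating a key

Let $u$ be uniform on $\{\pm m^{-1/2}\}^m$, and fix $x$. The event $\|x-u\|\le\frac12$ forces $x\neq0$ and $\langle u,x/\|x\|\rangle\ge\sqrt3/2$. Hoeffding's inequality gives

$$
\mathbb P\big(\|x-u\|\le\tfrac12\big)\le e^{-3m/8}. \tag{7}
$$

Next let $v\sim\mathcal N(0,\Gamma)$, where $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|\le\kappa$. Then $\operatorname{tr}\Gamma^2\le\kappa$. By Laurent and Massart (2000, Lemma 1), each of the events

$$
\|v\|^2\ge1+2\sqrt{\kappa t}+2\kappa t,\qquad\|v\|^2\le1-2\sqrt{\kappa t}
$$

has probability at most $e^{-t}$. Taking $t=1/(16\kappa)$ gives

$$
\mathbb P\big(\|v\|^2\notin[\tfrac12,2]\big)\le2e^{-1/(16\kappa)}. \tag{8}
$$

**Lemma 2 (Estimating a Gaussian key).** Let $v$ be as above, and let $s>0$. A randomized procedure chooses $y_1,\dots,y_n$ sequentially. After choosing $y_t$, it observes $\langle v,y_t\rangle$, chooses $\beta_t\in[0,1]$, and observes $-\beta_tv+s\zeta_t$ with fresh $\zeta_t\sim\mathcal N(0,\Gamma)$. If $n-1\le s^2/32$, then with probability at least $1-2^{n+1}e^{-1/(64\kappa)}$,

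$$
\langle v,y_t\rangle\le\tfrac12\|y_t\|\qquad\text{for all }t\le n.
$$

*Proof.* **Removing adaptivity from the noisy observations.** Let $Y_t=v+s\zeta'_t$ for $t<n$, where all $\zeta'_t,\zeta''_t\sim\mathcal N(0,\Gamma)$ are independent. Replace the $t$-th vector observation by

$$
-\beta_tY_t+s\sqrt{1-\beta_t^2}\,\zeta''_t .
$$

Given $v$ and the past, this has law $\mathcal N(-\beta_tv,s^2\Gamma)$, as required. The $n$-th observation affects no query. We may therefore assume that the procedure receives $Y=(Y_t)_{t<n}$ in advance and afterwards observes only the scalars $\langle v,y_t\rangle$.

Put

$$
\mu=\frac{\sum_{t<n}Y_t}{s^2+n-1},\qquad\tau=\frac{n-1}{s^2+n-1}\le\frac1{32}.
$$

A covariance calculation shows that $\mu\sim\mathcal N(0,\tau\Gamma)$ and that $v-\mu$ is uncorrelated with every $Y_t$. By joint Gaussianity, we may write

$$
v=\mu+\sqrt{1-\tau}\,\Gamma^{1/2}g,
$$

where $g$ is standard normal and independent of $Y$. By (8), $\|\mu\|^2\le2\tau\le\frac1{16}$ except with probability $2e^{-1/(16\kappa)}$.

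**The exact observations.** Condition on $Y$ and on the procedure's own randomness. The procedure now makes adaptive linear measurements of $g$ along the vectors $\Gamma^{1/2}y_t$.

Orthonormalize these vectors in order, obtaining $e_1,\dots,e_n$, with $e_t=0$ when no new direction appears. Each $e_t$ is determined by the earlier measurements and is orthogonal to their directions. Given those measurements, $\langle g,e_t\rangle$ is thus standard normal or zero.

It follows that $S=\sum_t\langle g,e_t\rangle^2$ satisfies $\mathbb Ee^{S/4}\le2^{n/2}$. By Markov's inequality, $\kappa S\le\frac1{16}$ except with probability $2^{n/2}e^{-1/(64\kappa)}$.

Outside the two exceptional events, every $t$ satisfies

$$
\langle v,y_t\rangle\le\|\mu\|\|y_t\|+\sqrt S\,\|\Gamma^{1/2}y_t\|\le\tfrac12\|y_t\|.
$$

Since $2+2^{n/2}\le2^{n+1}$, the probability bound follows. ∎

We will use Lemma 2 through the implication

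$$
\|v\|^2\ge\tfrac12,\quad\langle v,y\rangle\le\tfrac12\|y\|\quad\Longrightarrow\quad\|y-v\|^2\ge\|y\|^2-\|y\|+\tfrac12\ge\tfrac14 . \tag{9}
$$

### A.3 One link per round

*Proof of Theorem 1.* **Scaling.** Take $M=R$, $\gamma=14\varepsilon$, and $\Lambda=L/\ell_2$. Give every client the function

$$
f(z)=\frac{\gamma^2}{\Lambda}H\Big(\frac{\Lambda z}{\gamma}\Big). \tag{10}
$$

For admissible keys, Lemma 1 shows that $f$ is $L$-smooth. Its initial gap is at most $\gamma^2(AR+14)/\Lambda$, which is at most $F_0$ by (2) when $c$ is small.

The $q$-th derivative of $f$ is $\ell_{q+1}\Lambda^q\gamma^{1-q}$-Lipschitz. For the higher-order statement, take instead

$$
\Lambda=\min_{q\le p}\big(L_q\gamma^{q-1}/\ell_{q+1}\big)^{1/q}.
$$

Nothing else in the proof changes.

The oracle for $f$ is equivalent to an oracle for $H$ with noise covariance $\Sigma/\gamma^2$. We work with this oracle from now on. It suffices to show that $\|\nabla H(\widehat z)\|\ge\frac17$ with probability at least $\frac12$.

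**Random keys.** Write $\mathsf r=\mathsf r(\Sigma)$ and $m=\lceil8\log(2NKR)\rceil$. In an eigenbasis of $\Sigma$, assign $Mm$ coordinates to the blocks $x_j$ and the rest to $y$. For large $C$, (2) gives $Mm\le\mathsf r/2$, so $y$ carries at least half of the noise variance.

The noise in $y$ is independent of the noise in the other blocks. Its covariance has the form $s^2\Gamma$, where

$$
\operatorname{tr}\Gamma=1,\qquad\|\Gamma\|\le\frac2{\mathsf r},\qquad s^2\ge\frac{\sigma^2}{2\gamma^2}.
$$

For small $c$, (2) gives $K-1\le s^2/32$. Draw all keys independently, with $u_j$ uniform on $\{\pm m^{-1/2}\}^m$ and $v_j\sim\mathcal N(0,\Gamma)$.

**An auxiliary run.** Consider the open set

$$
U_r=\big\{z:\ \|x_k-u_k\|>\tfrac12\text{ for all }k\ge r,\quad\|y-v_r\|>\tfrac13\big\}.
$$

On $U_r$ we have $p_r=\pi_r$ and $p_k=0$ for $k>r$. The terms $\phi(y-v_r)$ and $\psi(x_k-u_k)$ for $k\ge r$ also vanish. Thus $H$ coincides on $U_r$ with

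$$
H^{[r]}=\rho_0(y)+\sum_{j}\rho_0(x_j)+\sum_{j<r}\big[p_jW_j-A\psi(x_j-u_j)\big]+\pi_r\big(\rho_{v_r}(y)-\rho_0(y)\big).
$$

This function involves only $(u_j,v_j)_{j<r}$ and $v_r$.

Define an auxiliary run with the same seed and noise, in which round $r$ is answered using $H^{[r]}$. To define it for inadmissible keys as well, truncate the quantity under the root in $\rho_v$ from below at $1$, and read $\nabla\rho_v(y)$ as $(y-v)/\rho_v(y)$. This changes nothing for admissible keys.

**The keys $u_k$ are not found.** In the auxiliary run, queries in round $r$ are independent of $(u_k)_{k\ge r}$, and the output is independent of $u_M$. By (7), all the corresponding distances $\|x_k-u_k\|$ exceed $\frac12$, except with probability

$$
(NKR+1)R\,e^{-3m/8}\le\tfrac14 .
$$

**The key $v_r$ is not found in round $r$.** Fix a round $r$ and a client. Condition on the seed, all $u_j$, all $v_j$ with $j<r$, and the noise of earlier rounds. This fixes the earlier replies and leaves the law of $v_r$ unchanged.

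The value of $H^{[r]}$ and its gradient in the blocks $x_j$ depend on $v_r$ only through $\langle v_r,y\rangle$. Its gradient in $y$ has the form $G-\beta v_r$, where

$$
\beta=\pi_r/\rho_{v_r}(y)\in[0,1].
$$

Both $G$ and $\beta$ are determined by the query and $\langle v_r,y\rangle$.

The client's queries in this round are therefore produced by a procedure as in Lemma 2, with $n=K$ and $\kappa=2/\mathsf r$. Apply that lemma to every client and round, and use (8) and (9). Except with probability

$$
2Re^{-\mathsf r/32}+NR\,2^{K+1}e^{-\mathsf r/128},
$$

the keys are admissible and every query in every round $r$ satisfies $\|y-v_r\|\ge\frac12$. For large $C$, this probability is at most $\frac14$.

**Conclusion.** With probability at least $\frac12$, all of these events hold. Every auxiliary query in round $r$ then lies in $U_r$. By induction over the queries, the true run coincides with the auxiliary run. Its output satisfies $\|x_M-u_M\|>\frac12$, so Lemma 1 gives $\|\nabla H(\widehat z)\|\ge\frac17$.

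Averaging over the keys yields a fixed admissible choice for which this happens with probability at least $\frac12$. ∎

## B Proofs of Proposition 1 and the upper bound in Theorem 2

*Proof of Proposition 1.* Fix an epoch with starting point $w$. Define the control error

$$
q=\bar c-c_1-\nabla f(w)+\nabla f_1(w).
$$

The clients' sampling errors are independent and centered, so

$$
\mathbb E\|q\|^2\le V:=\frac{\sigma^2}{b}\Big(\frac1K+\frac1{NB}\Big).
$$

Let $\mu_k=\nabla f_1(z_k)-c_1+\bar c$. Assumption 2 gives

$$
\|\mu_k-\nabla f(z_k)\|^2\le2\delta^2\|z_k-w\|^2+2\|q\|^2.
$$

Combine this with smoothness, $\eta L\le\frac12$, and the identity $-2\langle a,a'\rangle=\|a-a'\|^2-\|a\|^2-\|a'\|^2$. We obtain

$$
\mathbb Ef(z_{k+1})\le\mathbb E\Big[f(z_k)-\frac\eta2\|\nabla f(z_k)\|^2-\frac\eta4\|\mu_k\|^2+\eta\delta^2\|z_k-w\|^2\Big]+\eta V+\frac{L\eta^2\sigma^2}{2}.
$$

Unrolling the local steps gives

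$$
\mathbb E\|z_k-w\|^2\le2\eta^2J\Big(\sum_{t<J}\mathbb E\|\mu_t\|^2+\sigma^2\Big).
$$

Since $\eta J\delta\le\frac13$, the displacement terms sum to at most $\frac{2\eta}9\big(\sum_t\mathbb E\|\mu_t\|^2+\sigma^2\big)$. The negative terms absorb the first part, and $\sigma^2\le JV$. Hence

$$
\frac\eta2\sum_{k<J}\mathbb E\|\nabla f(z_k)\|^2\le\mathbb E[f(w)-f(z_J)]+\frac{11}{9}\eta JV+\frac{L\eta^2J\sigma^2}{2}.
$$

Summing over epochs and dividing by $\eta PJ/2$ proves the claim. ∎

**The tuned rate.** Returning zero gives $\|\nabla f(0)\|^2\le2LF_0$.

With gradient variance $\bar\sigma^2$, $R$ steps of SGD achieve $\mathcal O(LF_0/R+\bar\sigma\sqrt{LF_0/R})$ (Ghadimi and Lan, 2013). Minibatches of $B$ samples per client have $\bar\sigma^2=\sigma^2/(NB)$, which gives $\mathcal O(\mathcal T_{\rm mb})$.

It remains to attain $\mathcal T_{\rm sel}$ when $\mathcal T_{\rm sel}\le LF_0$. Set

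$$
\nu^2=\frac{\sigma^2}{R}\Big(\frac1K+\frac1{NB}\Big),\qquad P=\min\Big\{\Big\lfloor\frac R2\Big\rfloor,\ 1+\Big\lfloor\frac{\sqrt{\delta F_0}}{\nu}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac R{2P}\Big\rfloor,
$$

$$
\eta^{-1}=2L+3\delta J+\sigma\sqrt{LPJ/F_0}.
$$

The stepsize conditions hold, and $Pb\ge R/4$. Proposition 1 gives

$$
\mathbb E\|\nabla f(\widehat z)\|^2\lesssim\frac{LF_0}{KR}+\sigma\sqrt{\frac{LF_0}{KR}}+\frac{\delta F_0}{P}+P\nu^2 .
$$

The last two terms sum to at most $3\delta F_0/R+2\nu\sqrt{\delta F_0}+\nu^2$. The condition $\mathcal T_{\rm sel}\le LF_0$ implies $\sigma^2/(KR)\le\sigma\sqrt{LF_0/(KR)}$. Together with $\delta\le2L$, this bounds the total by $\mathcal O(\mathcal T_{\rm sel})$. ∎

## C Proof of the lower bound in Theorem 2

We use separate instances for the different terms. The rank condition of Theorem 2 implies every rank condition needed below.

### C.1 Identical clients

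Put $X=LF_0/(KR)+\sigma\sqrt{LF_0/(KR)}$. We first show that, for all $N,R\ge1$,

$$
\mathcal E_*\gtrsim\min\{LF_0/R,\ X\}. \tag{11}
$$

Let $\varepsilon^2=c_1\min\{LF_0/R,X\}$ for a small universal constant $c_1$, and let $n=1+\lfloor c\sigma^2/\varepsilon^2\rfloor$. Split every round into $\lceil K/n\rceil$ rounds, each with at most $\min\{n,K\}$ queries per client. This only enlarges the class of algorithms. The new number of rounds is at most $R+KR/n$.

By construction, $R\le c_1LF_0/\varepsilon^2$. Depending on which term of $X$ is larger, we also have

$$
KR\le\frac{2c_1LF_0}{\varepsilon^2}\qquad\text{or}\qquad KR\le\frac{4c_1^2\sigma^2LF_0}{\varepsilon^4}.
$$

Since $n\ge\max\{1,c\sigma^2/\varepsilon^2\}$, either case gives $R+KR/n\le cLF_0/\varepsilon^2$ for small $c_1$. Theorem 1 proves (11).

Apply (11) with one client, one round, and $T\le NKR$ queries. Every algorithm making $T$ sequential queries to one function then has worst-case error

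$$
\gtrsim\min\big\{LF_0,\ \sigma\sqrt{LF_0/T}\big\}. \tag{12}
$$

On identical clients, a federated algorithm can be simulated sequentially with $T\le2R\max\{K,NB\}$ queries. If $X\le LF_0/R$, use (11). Otherwise, add (11) and (12). In both cases,

$$
\mathcal E_*\gtrsim\min\{LF_0,\ \mathcal T_{\rm mb},\ X\}. \tag{13}
$$

### C.2 The control terms

Put $\omega^2=\sigma^2/(NBR)$. We show that

$$
\mathcal E_*\gtrsim\min\big\{LF_0,\ \omega\sqrt{\delta F_0}+\omega^2\big\}. \tag{14}
$$

**The case $\omega^2\le\delta F_0$.** Take $f_1=0$ and $f_i=g$ for $i\ge2$, where $g$ is $(\delta/2)$-smooth with initial gap at most $F_0$. Assumptions 1 and 2 hold, and $\|\nabla f\|\ge\frac12\|\nabla g\|$.

Only $(N-1)BR$ queries carry information about $g$. Applying (12) with smoothness $\delta/2$ gives $\mathcal E_*\gtrsim\omega\sqrt{\delta F_0}\ge\omega^2$.

**The case $\omega^2>\delta F_0$.** Let $\gamma^2=\min\{LF_0,\omega^2/32\}$ and $v\sim\mathcal N(0,\Sigma/\sigma^2)$. Take

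$$
f_1(z)=\frac L2\|z\|^2,\qquad f_i(z)=f_1(z)-\gamma\langle v,z\rangle\quad(i\ge2).
$$

The similarity constant is zero. The initial gap is at most $F_0$ whenever $\|v\|^2\le2$.

Replies to clients $i\ge2$ are equivalent to the observations in Lemma 2, with $\beta_t=1$ and $s=\sigma/\gamma$. Treat the output as the last query, so that $n-1=(N-1)BR\le s^2/32$. By that lemma and (8), with probability at least $\frac12$,

$$
\|v\|^2\in[\tfrac12,2]\qquad\text{and}\qquad\langle v,\widehat z\rangle\le\tfrac12\|\widehat z\|.
$$

Put $\gamma'=(1-1/N)\gamma$. On this event, (9) gives

$$
\|\nabla f(\widehat z)\|=\gamma'\,\big\|L\widehat z/\gamma'-v\big\|\ge\gamma/4 .
$$

Averaging over $v$ yields a fixed instance with error $\gtrsim\gamma^2$. This proves (14).

### C.3 The communication term

We show that $\mathcal E_*\gtrsim\delta F_0/R$, assuming $\delta>0$. Use (5) with $M=2R$ and $v_j=0$. Choose $m$ and the random keys $u_j$ as in Appendix A.3.

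Split the clients into groups $G_0,G_1$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Give client $i$ the function $H_{a_i}$, where

$$
a_{ij}=\frac{N}{|G_{j\bmod2}|}\ \text{ if }i\in G_{j\bmod 2},\qquad a_{ij}=0\ \text{ otherwise}.
$$

These weights lie in $[0,3]$, and the client functions average to $H$.

Rescale as in (10), with $\Lambda=\delta/(2\ell_2)$ and $\gamma^2=\Lambda F_0/(AM+14)$. By Lemma 1, every $f_i$ and their average are $(\delta/2)$-smooth, and the initial gap is at most $F_0$. Assumptions 1 and 2 follow.

For client $i$ in round $r$, let $k\in\{2r-1,2r\}$ be the index with $a_{ik}=0$. Consider the open set where $\|x_j-u_j\|>\frac12$ for all $j\ge k$. There, the terms $\psi(x_j-u_j)$ and $a_{ij}p_jW_j$ vanish for every $j\ge k$.

Define an auxiliary run in which these terms are deleted from this client's function in round $r$. The client's replies in that round, and all replies from earlier rounds, then involve only keys of index less than $k$. Its queries are therefore independent of $(u_j)_{j\ge k}$. The output is independent of $u_M$.

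By (7), except with probability $2R(NKR+1)e^{-3m/8}\le\frac12$, every query lies in its open set and the output has $\|x_M-u_M\|>\frac12$. The true and auxiliary runs then coincide, and Lemma 1 gives $\|\nabla f(\widehat z)\|\ge\gamma/7$. Averaging over the keys gives

$$
\mathcal E_*\gtrsim\gamma^2\gtrsim\delta F_0/R. \tag{15}
$$

### C.4 Combining the bounds

Let $Y=\delta F_0/R+\omega\sqrt{\delta F_0}+\omega^2$, so that $\mathcal T_{\rm sel}=X+Y$. Bounds (14) and (15) give $\mathcal E_*\gtrsim\min\{LF_0,Y\}$. Adding (13), we obtain

$$
\mathcal E_*\gtrsim\min\{LF_0,\mathcal T_{\rm mb},X\}+\min\{LF_0,Y\}\ge\min\{LF_0,\ \mathcal T_{\rm mb},\ \mathcal T_{\rm sel}\}.
$$

Together with Appendix B, this proves Theorem 2. ∎
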